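# The memory cost of learning causal representations of high-dimensional treatments

Claude

*Autonomous unpublished manuscript*

## Abstract

The effect of a text, an image or a molecule is often carried by a few latent factors. Corcoll et al. identify these factors by contrasting records that agree on covariates and outcome, and propose learning them by stochastic gradient descent. We determine, up to logarithms, the resources this requires. Let the treatment, covariates and causal latents have dimensions $p$, $d$ and $k$. Suppose a learner samples with replacement from $n$ records for $R$ epochs and keeps $S$ bits. Over Lipschitz models with overlap, accuracy $\varepsilon$ is attainable exactly when $\min(n,S)\gtrsim\varepsilon^{-p}$ and $n\min(n,RS)\gtrsim\varepsilon^{-(p+d+k)}$. The lower bound allows any loss and any architecture. It holds for smooth, invertible, noiseless models with arbitrarily weak confounding. Mining positive pairs with a memory bank attains it.

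## 1 Introduction

Many decisions depend on the effect of a treatment that is itself a complicated object. Usually only a few latent features of the object matter. Corcoll et al. (2024) showed how to identify them. If the outcome is an invertible function of the causal latents, two records with the same covariates and outcome have the same causal latents, and so can serve as a positive pair for contrastive learning. For practical use, they relax equality to closeness, suggest compressing the covariates, and train by stochastic gradient descent (SGD).

Their guarantee concerns the population, where pairs are free. In a dataset, pairs must be found. Suppose a platform wants to know which features of a notification bring users back. It needs similar users who received different notifications and responded alike. With detailed user profiles such pairs are rare, and their two members will seldom share a mini-batch. One might hope that a better loss or a learned covariate embedding could collect the evidence more cheaply than searching for pairs.

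We prove that, in the worst case, it cannot. Up to logarithmic factors in $n$, $R$ and $S$, learning is possible if and only if

$$\min(n,S)\ge\varepsilon^{-p}\qquad\text{and}\qquad n\cdot\min(n,RS)\ge\varepsilon^{-(p+d+k)}. \tag{1}$$

For example, let $d+k>p$. With unrestricted memory, about $\varepsilon^{-(p+d+k)/2}$ records suffice. A learner whose memory is comparable to the size of the encoder, about $\varepsilon^{-p}$ bits, needs about $\varepsilon^{-(d+k)}$ steps. For large $d$ this is nearly the square.

The paper contributes the following:

1. A bound, valid for every dataset, on how strongly records can interact inside a bounded-memory learner that samples with replacement.
2. A proof that (1) is necessary, under the hypotheses of the identification theorem of Corcoll et al.
3. A positive-pair algorithm showing that (1) is sufficient.

## 2 Background and definitions

Fix integers $d\ge1$ and $1\le k<p$, and constants $L\ge2$ and $0<\kappa<1$. Unspecified constants depend only on these five numbers, and $\varepsilon$ is sufficiently small. Distances between vectors are in the maximum norm.

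**Definition 1 (Models).** Covariates $X\in[0,1]^d$ influence causal latents $T_C\in[0,1]^k$ and non-causal latents $T_{nC}\in[0,1]^{p-k}$, which are independent given $X$. A *record* is $(X,T,Y)$, where

$$T=m(T_C,T_{nC}),\qquad Y=f(T_C,X)\in[-L,L]^k,$$

and $m$ is a bijection of $[0,1]^p$. Write $T_C=\psi(T)$. We assume:

- **(A1)** $\psi$ is $L$-Lipschitz, $f$ is $L$-Lipschitz in each argument, and $|f(z,x)-f(z',x)|\ge|z-z'|/L$.
- **(A2)** Overlap: $P(T\in\cdot\mid X=x)\ge\kappa P(T\in\cdot)$ for every $x$.

A model is *smooth* if $f$ is smooth, $m$ and all $f(\cdot,x)$ are diffeomorphisms, and $X$, $T_C\mid X$ and $T_{nC}\mid X$ have smooth positive densities. Smooth models fall under Theorem 3 of Corcoll et al., with invertibility of $f$ read, as in its proof, as invertibility in $T_C$.

**Definition 2 (Codes).** An *$(\varepsilon,K)$-code* is an encoder $\hat\psi:[0,1]^p\to\{1,\dots,K\}$ for which some decoder satisfies

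$$P\big(|\mathrm{dec}(\hat\psi(T))-T_C|>\varepsilon\big)\le0.1.$$

The learner need not find the decoder, since block identification is only defined up to relabelling. Rounding $T_C$ gives a code with $O(\varepsilon^{-k})$ labels. Rounding $T$ gives one with $O(\varepsilon^{-p})$ labels, but discards no non-causal latent.

**Definition 3 (Learners).** An *$(n,R,S)$-learner*, with $R\ge1$ an integer, runs for $nR$ steps on a dataset of $n$ i.i.d. records. At each step it receives a fresh uniform index $i\in[n]$ and record $i$, and updates an $S$-bit state. Its final state determines an encoder. The update and output maps are arbitrary measurable functions, and may depend on the step number and on a free random string independent of the data and indices.

For SGD, the state comprises the weights, the optimiser state, any covariate network, the current mini-batch and any memory bank. Storing and indexing the whole dataset corresponds to $S\gtrsim n$.

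We write $I$ for mutual information in nats and $d_H^2(\mu,\nu)=\sum(\sqrt\mu-\sqrt\nu)^2$. Recall that $d_H^2\le\mathrm{KL}$. The next chain rule is known up to its constant (Jayram, 2009; Foster et al., 2024). We include a short proof.

**Lemma 1.** *Let $\mu,\nu$ be laws of a finite sequence over a finite set, given by successive conditional laws $\mu_i,\nu_i$. Then $d_H^2(\mu,\nu)\le8\,\mathbb E_\mu\sum_i d_H^2(\mu_i,\nu_i)$.*

*Proof.* Work under $\mu$. Let $\lambda_i$ be the product of the first $i$ likelihood ratios, and let $u_i=\lambda_i/(1+\lambda_i)$, so $u_0=1/2$. With $u=u_{i-1}$ and $\rho=\nu_i/\mu_i$,

$$u_i-u=u(1-u)(\rho-1)-\frac{u^2(1-u)(\rho-1)^2}{1-u+u\rho}\ge u(1-u)(\rho-1)-2(\sqrt\rho-1)^2,$$

because $1-u+u\rho\ge u(1-u)(1+\rho)$. Given the past, $\mathbb E\rho\le1$ and $d_H^2(\mu_i,\nu_i)=\mathbb E(\sqrt\rho-1)^2+1-\mathbb E\rho$. The expected increment is therefore at least $-2d_H^2(\mu_i,\nu_i)$. At the last index, $d_H^2(\mu,\nu)=2-2\mathbb E\sqrt{\lambda_i}\le2-4\mathbb Eu_i$. Summing the increments finishes the proof. ∎

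## 3 The problem

Confounding can make the law of a single record uninformative about $\psi$. All evidence then lies in relations between records, so we first bound how much a learner's output can depend on such relations.

It helps to work in continuous time. Fix a dataset $z=(z_1,\dots,z_n)$ and a positive integer $\tau$. Give each record an independent rate-one Poisson clock on $[0,\tau)$. A *clocked machine* has at most $e^{S'}$ states, with $S'\ge1$, and a fixed initial state. When clock $i$ rings, it replaces its state $s$ by a fixed function of $(s,i,z_i)$. Its output $U$ is a function of its final state.

Let $F_A(z)$ be the law of $U$ when the records in $A\subseteq[n]$ are *deleted*, meaning that their rings are ignored. The *interaction* of the records in $A$ is their joint effect minus their separate effects:

$$\Delta_A=(F_\varnothing-F_A)-\sum_{j\in A}(F_{A\setminus\{j\}}-F_A).$$

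**Theorem 1.** *For nonempty $B\subset[n]$ and $j\notin B$ there are functions $\eta_{B,j}(z)\ge0$, not depending on the records in $B$, such that for every $z$ and every $A$ of size $r\ge2$,*

$$\|\Delta_A\|_1\le18\sqrt r\sum_{j\in A}\eta_{A\setminus\{j\},j}+\frac{r^3\tau}{n}, \tag{2}$$

$$\sum_{j\notin B}\eta_{B,j}\le64\,|B|\,\tau S'\log_2(4n). \tag{3}$$

*Proof.* We begin with an inequality for $a_1,\dots,a_r\ge0$:

$$\prod_ja_j-1-\sum_j(a_j-1)\ge-9\sqrt r\,V,\qquad V=\sum_j(\sqrt{a_j}-1)^2. \tag{4}$$

If $V\le1/4$, use $\prod a_j\ge1+\sum\log a_j$ and $\log(1+y)\ge y-y^2$ for $|y|\le1/2$. The left side is then at least $-3V$. If $V>1/4$, then $1+\sum(a_j-1)\le1+2\sqrt{rV}+V\le9\sqrt rV$, which also gives (4).

*Proof of (2).* Condition on the clocks of $A$. Call them *good* if no dyadic interval of length $2^{-\lceil\log_2n\rceil}$ contains rings of two different members of $A$. This fails with probability at most $r^2\tau/(2n)$. The conditional interaction has norm at most $2r$, so failure contributes at most $r^3\tau/n$.

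For good clocks, start with the unit intervals and repeatedly bisect any interval containing rings of two different members of $A$. Call the resulting intervals *pieces*. For $D\subseteq A$, let $\mu_D$ be the conditional law of the sequence of states at the ends of the pieces, when $A\setminus D$ is deleted.

The other clocks have independent increments, so this sequence is a Markov chain. Each transition involves at most one member of $A$. Hence there are nonnegative functions of the sequence with

$$\mu_D=\alpha_0\prod_{j\in D}\alpha_j\prod_{j\in A\setminus D}\beta_j.$$

Apply (4) with $a_j=\alpha_j/\beta_j$, using continuity where a factor vanishes. Pointwise,

$$\mu_A-\mu_\varnothing-\sum_j(\mu_{\{j\}}-\mu_\varnothing)\ge-9\sqrt r\sum_j\big(\sqrt{\mu_{\{j\}}}-\sqrt{\mu_\varnothing}\big)^2.$$

The left side sums to zero, so its $\ell_1$ norm is twice the mass of its negative part. As $U$ is a function of the sequence, (2) follows with

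$$\eta_{A\setminus\{j\},j}=\mathbb E\big[\mathbf 1_{\rm good}\,d_H^2(\mu_{\{j\}},\mu_\varnothing)\big].$$

Neither law here uses the records in $A\setminus\{j\}$.

*Proof of (3).* Fix $B$ and consider the run in which exactly $B$ is deleted. This is the same run for every $j\notin B$. For a dyadic interval $Q$, let $s_Q$ be the state at its start and $\omega_j$ the rings of clock $j$ inside it. Let $P_Q(s)$ be the law of the state at its end when started from $s$.

Over a piece $Q$, the transitions of $\mu_{\{j\}}$ and $\mu_\varnothing$ are $P_Q(s\mid\omega_j)$ and $P_Q(s\mid\omega_j=\varnothing)$. An interval with $|Q|<1$ is a piece only if a member of $B$ rings in its parent. That event is independent of the run and of clock $j$, and has probability at most $2|B||Q|$. The same numerical bound is trivial when $|Q|=1$. Lemma 1 gives

$$\eta_{B,j}\le16|B|\sum_Q|Q|\;\mathbb E\,d_H^2\big(P_Q(s_Q\mid\omega_j),P_Q(s_Q\mid\omega_j=\varnothing)\big), \tag{5}$$

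where $Q$ ranges over at most $\log_2(4n)$ dyadic levels.

The state $s_Q$ is independent of the rings in $Q$, so fix $s_Q=s$. The distance in (5) vanishes if $\omega_j=\varnothing$. Otherwise, apply the triangle inequality through $P_Q(s)$ and use $d_H^2\le\mathrm{KL}$. Since $P(\omega_j\ne\varnothing)\le2P(\omega_j=\varnothing)$, the expected distance is at most

$$4\,\mathbb E\,\mathrm{KL}\big(P_Q(s\mid\omega_j)\,\|\,P_Q(s)\big)=4I(\text{end state};\omega_j).$$

The $\omega_j$ are independent, so these informations sum to at most $S'$. Each level has total length $\tau$, and (3) follows. ∎

We now turn this into a statistical bound. In a *stratified experiment* with parameter $\theta\in\mathbb R^N$, each of $M$ strata carries an independent hidden variable. Given these, the records $Z_i=(\xi_i,W_i)$ are i.i.d. The stratum $\xi_i$ is uniform, and the law of $W_i$ depends only on $\theta$, $\xi_i$ and that stratum's hidden variable.

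Let $p_{\xi,r}$ be the joint density of $r$ values of $W$ from stratum $\xi$, with the hidden variable integrated out. We require $\log p_{\xi,r}$ to have bounded continuous derivatives in $\theta$.

**Theorem 2.** *Suppose that $n\le M$, that no $p_{\xi,1}$ depends on $\theta$, and that for all $\xi$ and $r$,*

$$\mathbb E\big[\|\nabla_\theta\log p_{\xi,r}(W_1,\dots,W_r)\|_1\bigm|W_1\big]\le\Gamma r^2. \tag{6}$$

*Then the law $P_\theta$ of the output of any clocked machine satisfies, for an absolute constant $C$,*

$$\sum_{t=1}^N\|\partial_{\theta_t}P_\theta\|_1\le C\,\Gamma\,\frac nM\min\{n,\ \tau S'\log(2n)\}.$$

*Proof.* Let $A_\xi=\{i:\xi_i=\xi\}$, and let $\ell_\xi$ be the score $\nabla_\theta\log p_{\xi,|A_\xi|}$ of this group. Given the stratum labels, the groups are independent, so

$$\partial_{\theta_t}P_\theta=\sum_\xi\mathbb E[F_\varnothing(Z)\,\ell_{\xi,t}].$$

The score vanishes when $|A_\xi|\le1$. The sum in the theorem is thus at most $2\Gamma\sum_\xi\mathbb E\big[|A_\xi|(|A_\xi|-1)\big]\le2\Gamma n^2/M$.

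The one-record marginals of $p_{\xi,r}$ do not depend on $\theta$. Hence $\ell_\xi$ has mean zero given the labels, the other groups and any one member of its own group. We may therefore replace $F_\varnothing$ by $\Delta_{A_\xi}$ above.

Now apply (2). The value of $\eta_{A_\xi\setminus\{j\},j}$ is fixed by the labels, the other groups and record $j$. Conditioning on these and using (6) bounds the sum by

$$\Gamma\sum_{r\ge2}r^2\sum_{|A|=r}\mathbb E\Big[\mathbf 1\{A\text{ is a group}\}\Big(18\sqrt r\sum_{j\in A}\eta_{A\setminus\{j\},j}(Z)+\frac{r^3\tau}n\Big)\Big].$$

Write $A=B\cup\{j\}$. The labels in $B$ are independent of the records outside $B$, so they all equal $\xi_j$ with conditional probability $M^{-(r-1)}$. Sum over $j$ using (3), then over the at most $n^{r-1}/(r-1)!$ sets $B$. The result is at most

$$C\,\Gamma\tau S'\log(2n)\sum_{r\ge2}\frac{r^5(n/M)^{r-1}}{(r-1)!}.$$

The series is $O(n/M)$ because $n\le M$. ∎

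It remains to place such an experiment inside the causal model.

**Theorem 3.** *Let $L\ge L_0(p)$. Suppose that, on every smooth model, an $(n,R,S)$-learner outputs an $(\varepsilon,K)$-code with probability at least $2/3$, where $K\le\varepsilon^{1/2-p}$. Then, with $\Lambda=\log^C(1/\varepsilon)$ for a constant $C$,*

$$\min(n,S)\ge\varepsilon^{-p}/\Lambda,\qquad n\min(n,RS)\ge\varepsilon^{-(p+d+k)}/\Lambda.$$

*Proof.* **Step 1: a random model.** Put $\delta=200\varepsilon$ and $J=\lceil\log_2(100\varepsilon^{-(d+k)})\rceil$. Take $h\asymp\delta J^2$, with a large constant and $1/h$ an integer. Divide the cubes into cells of side $h$, named by their centres: $a$ for covariates, $u$ for causal latents, and $t=(u,u')$ for treatments. There are $N=h^{-p}$ treatment cells and $M=h^{-(d+k)}$ strata $\xi=(a,u)$. Write $e_1$ for the first coordinate vector.

*Hidden variables.* Let $q$ be a centred logistic density, wide enough that $q(y)/q(y')\ge\max(\kappa,0.99)^{1/2}$ whenever $|y-y'|\le2$. In particular $|(\log q)'|\le1$. Each stratum has a variable $b_\xi$ with density

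$$\bar q(b)=\tfrac12\int_{-1}^1q(b+y)\,dy.$$

It also has a standard logistic variable $\gamma_{\xi,\sigma}$ for each binary string $\sigma$ of length $1,\dots,J$. All these variables are independent. There are at most $4^J$ of them, so with probability $0.99$ all have size $O(J)$.

*Covariates.* Draw $a$ and $\sigma\in\{0,1\}^J$ uniformly, and set

$$X=a+\tfrac h4(x_\sigma e_1+\zeta),\qquad x_\sigma=\sum_{l=1}^J\sigma_l\Big(\frac{1-1/J}2\Big)^l,$$

with $\zeta$ uniform on $[0,2^{-J}/(8J)]^d$. If two strings first differ at position $l$, their values $x_\sigma$ differ by at least $2^{-l}/(4J)$. Their intervals $x_\sigma+[0,2^{-J}/(8J)]$ are then at least $2^{-l}/(8J)$ apart.

*Latents.* Draw $t=(u,u')$ uniformly and put $\xi=(a,u)$. Draw $v\in[-1,1]^p$ with density $2^{-p}q(b_\xi+v_1)/\bar q(b_\xi)$, and set $(T_C,T_{nC})=t+\delta v$. Then $T_{nC}$ is independent of $(X,T_C)$, and the choice of $q$ gives (A2).

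*Treatment.* Fix a smooth $\chi:\mathbb R^p\to[0,1]$ that depends on $(v_1,v_p)$ only through $v_1^2+v_p^2$. It vanishes outside $[-2,2]^p$ and wherever $v_1^2+v_p^2\ge1$. It equals one on the part of $[-1,1]^p$ where $v_1^2+v_p^2\le0.81$.

Let $\mathrm{Rot}_\alpha$ rotate $(v_1,v_p)$ by the angle $\alpha\chi(v)$. This is a diffeomorphism with inverse $\mathrm{Rot}_{-\alpha}$, and it preserves both volume and $[-1,1]^p$. For $\theta\in[0,2\pi]^N$, define $m$ on cell $t$ by

$$m(t+\delta v)=t+\delta\,\mathrm{Rot}_{\theta_t}(v).$$

The Lipschitz constant of $m^{-1}$ is at most some $L_0(p)$.

*Outcome.* Let $g_\xi:\mathbb R\to\mathbb R$ equal $\sum_l2^{-l}\gamma_{\xi,\sigma_1\cdots\sigma_l}$ on the interval of $\sigma$. Join consecutive intervals by a rescaled fixed smooth step, and keep $g_\xi$ constant beyond the extreme intervals. When the hidden variables are $O(J)$, the separation above gives $|g_\xi|=O(J)$ and $|g_\xi'|=O(J^2)$.

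Take a smooth $\chi_0$, compactly supported in $(-1/2,1/2)^{d+k}$ and equal to one on $[-1/4,1/4]^{d+k}$. Set

$$f(z,x)=z+\delta e_1\sum_{\xi=(a,u)}\chi_0\Big(\frac{x-a}h,\frac{z-u}h\Big)\Big[b_\xi+g_\xi\Big(\frac{4(x_1-a_1)}h\Big)\Big].$$

The perturbation vanishes near the boundary and has Lipschitz constant $O(\delta J^2/h)\le1/2$. So each $f(\cdot,x)$ is a diffeomorphism of the cube, and (A1) holds.

To obtain a smooth model, interpolate the conditional laws of $T_C$ between covariate cells by convex combinations. Then mollify the three densities and mix each with a little uniform mass. This preserves (A1), (A2) and conditional independence. It can be done while changing the law of the dataset by at most $0.01$ in total variation. We calculate with the unsmoothed law.

**Step 2: a code reveals order $N$ bits.** Let $\theta_t=\varphi_t+\pi c_t$, with independent uniform $\varphi_t\in[0,\pi)$ and $c_t\in\{0,1\}$.

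Suppose the output is a code. Clip the first coordinate of its decoder to $[0,1]$ and round it to a multiple of $\varepsilon$. There are at most $(2/\varepsilon)^K$ possible results. Under the uniform law on $\bigcup_t(t+\delta[-1,1]^p)$, the rounded prediction errs by more than $2\varepsilon$ with probability at most $0.11/0.99<0.12$.

At a treatment $t+\delta w$ with $w_1^2+w_p^2\le0.81$, the first causal latent is

$$u_1+(-1)^{c_t}\delta\,(\mathrm{Rot}_{-\varphi_t}w)_1.$$

Let $\Omega_t$ be the set of such $w$ for which the two candidates differ by more than $4\varepsilon$. Its relative volume in $[-1,1]^p$ is at least $(0.81\pi-0.036)/4>0.6$.

Guess $c_t$ by choosing the candidate that is within $2\varepsilon$ of the prediction on more of $\Omega_t$. A wrong guess forces an error on at least half of $\Omega_t$, so at most $0.4N$ guesses are wrong. Thus the encoder and $\varphi$ determine a list of at most $(2/\varepsilon)^K\le e^{N/100}$ vectors, one of which is within Hamming distance $0.4N$ of $c$.

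This event has probability at least $2/3-0.02$. Fix the learner's random string so that this remains true, and let $U$ be its final state. Were $c$ independent of $(U,\varphi)$, Hoeffding's inequality would bound the probability by $e^{N/100}e^{-N/50}$. By data processing, in any experiment where the event has probability at least $1/2$,

$$I(c;U\mid\varphi)\ge N/200-\log2. \tag{7}$$

The left side is at most $S\log2$. It is also at most $n\log2$: the observed treatment cells are independent of $c$, and given them the data involve at most $n$ of its bits. Hence $\min(n,S)=\Omega(N)$, which is the first claim. It implies the second when $n>M$, so assume $n\le M$.

**Step 3: the conditions of Theorem 2.** Modify the experiment so that each record draws its own variable $\gamma$ at the last level $J$. The two experiments can be coupled to agree unless two records share both stratum and string. That has probability at most $n^2/(M2^J)\le0.01$.

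A record is a fixed function of $\xi$ and $W=(\sigma,\zeta,u',w,y)$, where

$$w=\mathrm{Rot}_{\theta_t}(v),\qquad y=v_1+b_\xi+\sum_l2^{-l}\gamma_{\xi,\sigma_1\cdots\sigma_l}.$$

Indeed, $T=t+\delta w$ and $Y=u+\delta(y,w_2,\dots,w_k)$. This is a stratified experiment.

For one record, $(v,b_\xi)$ has density $2^{-p}q(b_\xi+v_1)$. So $v$ is uniform and independent of $b_\xi+v_1$. It follows that $w$ is uniform and independent of the rest of $W$. Therefore $p_{\xi,1}$ does not depend on $\theta$.

Now take $r$ records from one stratum, and condition on their values of $(\sigma,\zeta,u')$. Let $l_i\ge1$ be the length of the shortest prefix of string $i$ shared by no other record, or $J$ if there is none. The variable $\gamma$ that record $i$ uses at level $l_i$ affects no other record.

Condition also on $b_\xi$ and all the $\gamma$'s except these $r$. The law of everything conditioned on is free of $\theta$. The records are now independent, and $(w,y)$ for record $i$ has density

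$$2^{-p}\,\frac{q(b_\xi+v_1)}{\bar q(b_\xi)}\;2^{l_i}q_0\big(2^{l_i}(y-v_1-\text{const})\big),\qquad v=\mathrm{Rot}_{-\theta_t}(w),$$

where $q_0$ is the standard logistic density. Only one coordinate of $\theta$ appears, and $|\partial v_1/\partial\theta_t|\le1$. The logarithmic derivative is thus at most $1+2^{l_i}$ in absolute value. Integrating out the hidden variables preserves the resulting bound

$$\|\nabla_\theta p_{\xi,r}\|_1\le p_{\xi,r}\sum_i2^{l_i+1}.$$

Given $W_1$, the other strings are independent and uniform, so $P(l_i\ge l\mid W_1)\le r2^{-(l-1)}$. Hence (6) holds with $\Gamma=4J$.

**Step 4: comparing the bounds.** Run the learner on Poisson clocks until $\tau=8R$, adding a step counter and freezing after $nR$ rings. There are enough rings with probability at least $0.99$. This is a clocked machine with $S'=S+\log(nR+1)$, and (7) still holds.

The bits $c_t$ are independent. A fair bit shares at most $\|P_0-P_1\|_1$ nats with an observation whose conditional laws are $P_0,P_1$. Integrating the derivative from $\varphi_t$ to $\varphi_t+\pi$ gives

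$$I(c;U\mid\varphi)\le\sum_tI(c_t;U\mid c_{-t},\varphi)\le2\pi\,\mathbb E_\theta\sum_t\|\partial_{\theta_t}P_\theta\|_1.$$

With (7) and Theorem 2, this yields

$$NM=O\big(Jn\min\{n,RS'\log(2n)\}\big).$$

If $R>n$, use the first entry of the minimum. Otherwise $\log(nR+1)=O(J)$, so $S'=O(S)$ by Step 2. In both cases $n\min(n,RS)=\Omega(NM/J^2)$, as required. ∎

The construction works because, on average over the unknown model, confounding exactly cancels the local effect of the causal latent. That effect is visible only between records in the same stratum. Theorem 1 limits the learner to the equivalent of about $nRS$ comparisons. One in $M$ of them is useful, and $N$ useful ones are needed.

Two consequences for scalar outcomes ($k=1$) are worth recording. In this case all $f(\cdot,x)$ are monotone in the same direction, so $\mathbb E[Y\mid\mathrm{do}(T=t)]$ is a bi-Lipschitz function of $\psi(t)$.

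- **Effect estimation has the same lower bound.** Rounding an estimate of this function that is $\varepsilon$-accurate on 90% of treatments gives an $(O(\varepsilon),O(1/\varepsilon))$-code. Theorem 3 therefore also covers methods that never form a representation.
- **The dependence on $d$ comes from confounding.** If $T$ is independent of $X$, averaging outcomes in treatment cells succeeds with $n=O(\varepsilon^{-p-2})$, $R=1$ and $S=O(\varepsilon^{-p}\log(1/\varepsilon))$. Yet Theorem 3 holds for every fixed $\kappa<1$.

## 4 A positive-pair algorithm for attaining the bound

Can roughly one positive pair per treatment cell be enough? Pairs connect cells with nearly equal causal latents. We will see that a logarithmic number per cell connects most such cells by short paths, along which little error accumulates.

**Theorem 4.** *Let $\Lambda=\log^C(1/\varepsilon)$ for a sufficiently large constant $C$. Suppose*

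$$R\ge\Lambda,\qquad\min(n,S)\ge\Lambda\varepsilon^{-p},\qquad n\min(n,RS)\ge\Lambda\varepsilon^{-(p+d+k)}.$$

*Then some $(n,R,S)$-learner outputs an $(\varepsilon,K)$-code with $K\le\Lambda\varepsilon^{-k}$, with probability at least $2/3$, on every model of Definition 1.*

*Proof.* Write $\ell=\log(1/\varepsilon)$ and $c_0=10^{-3}$. Use grids of mesh $h\asymp\varepsilon/\ell^2$, with a small constant and $1/h$ an integer. Put $N=h^{-p}$ and $g=\lceil\log_2N\rceil$. Reserve disjoint sets of indices for $q$ *queries*, $r$ *references* and $K$ *centres*, where

$$q=\min\{\lfloor n/3\rfloor,\lceil\varepsilon^{-2(p+d+k)}\rceil\},\qquad r=\min\{q,\lfloor RS/\ell^3\rfloor\},\qquad K=h^{-k}/c_0.$$

A reference and a query form a **positive pair** if their covariates share a cell and their outcomes, rounded to multiples of $h$, differ by at most $(L+1)^2h$.

> **Algorithm 1: Positive-pair mining with a memory bank**
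>
> 1. Start with the empty graph $G$ on the treatment cells.
> 2. Split the references into blocks of $\Theta(S/\ell)$ records. For each block:
>    - Sample for $O(\ell)$ epochs, storing the block's records in rounded form.
>    - Sample for $O(\ell)$ more epochs. When a query forms a positive pair with a stored reference, join their treatment cells, unless these are already within distance $2g$ in $G$.
>    - Discard the block.
> 3. Sample for $O(\ell)$ epochs, storing the treatment cells of the centres.
> 4. Return the encoder that labels a treatment by a centre nearest to its cell in $G$.

*Resources.* With probability $1-o(1)$, every phase sees all the records it needs. The total number of epochs is at most $R$.

The graph has no cycle of length at most $2g$. If it had more than $2N$ edges, it would contain a subgraph of minimum degree three, in which a ball of radius $g$ would have more than $N$ vertices. So $G$ takes $O(N\ell)$ bits, and everything fits in memory.

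*Edges.* By (A1), the values of $\psi$ at the ends of an edge differ by $O(h)$. The cells of any positive pair are within distance $2g$ in $G$.

Group treatment cells into *fibres*, according to which latent grid cell contains the value of $\psi$ at their midpoint. Again by (A1), a reference and a query in the same fibre and covariate cell always form a positive pair.

*Short paths.* For the analysis, use independent auxiliary labels to split the probability of each treatment cell into *atoms* of mass $w=c_0/N$. The remainders have total mass at most $c_0$. Discard fibres whose atoms have total mass below $c_0h^k$, losing at most another $c_0$.

Fix a remaining fibre, with $\nu\le N/c_0$ atoms. Let $p_x$ be the mass of covariate cell $x$. By (A2), a record falls in a given atom and in $x$ with probability at least $\kappa wp_x$.

Keep only $\mathrm{Poisson}(r/2)$ references and $\mathrm{Poisson}(q/2)$ queries, which are available with probability $1-o(1)$. After thinning, the counts for each atom and covariate cell are independent Poisson variables with means $\kappa rwp_x/2$ and $\kappa qwp_x/2$.

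Take a set $A$ of $a\le\nu/2$ atoms and a set $A'$ of at least $\nu/4$ atoms. The probability that no covariate cell contains both a reference from $A$ and a query from $A'$ is

$$\prod_x\big[1-(1-e^{-\alpha_x})(1-e^{-\beta_x})\big],\qquad\alpha_x=\frac{\kappa arwp_x}2,\quad\beta_x\ge\frac{\kappa\nu qwp_x}8\ge\frac{\alpha_x}2.$$

Each factor is at most $\exp(-\alpha_x\min(1,\beta_x)/10)$. For $\alpha_x\le4$, use $1-e^{-\alpha_x}\ge\alpha_x/5$ and $1-e^{-\beta_x}\ge\min(1,\beta_x)/2$. For $\alpha_x>4$, the factor is at most $2e^{-\alpha_x/2}$.

Cells with $p_x\ge h^d/2$ carry at least half the mass. The product is therefore at most

$$\exp\big(-\Omega(a\,rh^p\min\{1,qh^{d+k}\})\big)\le(N/c_0)^{-4a},$$

by the assumptions on $n$, $R$ and $S$.

Call two atoms neighbours if they supply a positive pair. If $A$ has fewer than $a/2$ neighbours outside itself, at least $\nu/4$ atoms are neither in $A$ nor neighbours of it. There are at most $\nu^{2a}$ choices of $A$ and its outside neighbours.

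A union bound over these choices, over $a$ and over fibres shows that, with probability $1-o(1)$, no such $A$ exists. Balls then grow by a factor $3/2$ until they contain more than half the atoms. Any two cells carrying atoms of the same remaining fibre are thus within distance $O(\ell^2)$ in $G$.

*Decoding.* Let $P_j$ be the mass of the atoms in fibre $j$. The expected mass of fibres whose atoms receive no centre is at most $\sum_jP_je^{-KP_j}\le h^{-k}/K=c_0$. With probability $0.98$, this mass is at most $0.05$.

Outside a set of mass $0.052$, a treatment is therefore within distance $O(\ell^2)$ of its nearest centre. Decode each label as the value of $\psi$ at the midpoint of that centre's cell. The error is $O(h\ell^2)\le\varepsilon$. ∎

## 5 Related work

The model and the choice of positive pairs are due to Corcoll et al. (2024), whose identification argument builds on von Kügelgen et al. (2021). Neither work bounds sample size or memory. Priors under which an isolated record is uninformative are standard in minimax theory for causal effects (Robins et al., 2009; Kennedy et al., 2022; Zeng et al., 2024), where the estimator has unrestricted access to the data. Rotations by a position-dependent angle are a classical obstruction in nonlinear ICA (Hyvärinen and Pajunen, 1999).

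The closest resource trade-off is that of Diakonikolas et al. (2019) for one-pass uniformity testing, and the split into references and queries follows their bipartite collision tester. Dinur (2020) bounds the advantage of a streaming algorithm at detecting collisions. Brown et al. (2022) prove one-pass memory bounds for learning, which Li et al. (2025) extend to several passes; see also Braverman et al. (2024). Those multi-pass arguments use a fixed order, in which a cut in the stream separates the records into two sets. Sampling with replacement for many epochs leaves no such cut.

Our access model is the random-query model of Raz and Zhan (2020). They and Dinur (2024) prove time–space bounds for Boolean functions through sensitivity and total influence, which concern one input at a time. Theorem 1 controls interactions between inputs, and this is what produces the factor $n/M$ in Theorem 2. Its proof adapts the product structure of communication protocols (Bar-Yossef et al., 2004), the idea of bounding advantage linearly in information (Braverman and Moitra, 2013), and a multiscale division of time similar to that of Lovett and Zhang (2023). The rule for keeping edges in Algorithm 1 is the greedy spanner of Althöfer et al. (1993).

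## 6 Conclusion

We determined, up to logarithms, how records, epochs and memory trade off when learning the causal latents of a structured treatment. Outcome matching with a memory bank attains the trade-off. No change of loss, architecture or covariate embedding improves its exponents.

The result is a worst-case statement for sampling with replacement. The lower bound does not cover epochs that visit every record exactly once. The hard models are smooth, but only the first derivatives of $f$ and $\psi$ are bounded uniformly, so stronger quantitative smoothness may change the exponents.
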